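\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{\bf Linear Quadratic Stackelberg Stochastic Differential Games: The Regret of a Nonanticipating Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In a linear-quadratic Stackelberg stochastic differential game, the follower's closed-loop optimal strategy depends on the future control of the leader. We ask how much the follower loses if the leader may deviate from her announced plan and he must respond without anticipation. We assume bounded deterministic coefficients, uniformly positive definite control weights, a diffusion term that is linear in the state and free of controls, and solvability of the follower's Riccati equation. We characterize the infimum of the levels $\gamma$ for which he can keep his regret below $\gamma^2$ times the energy of the deviation. If nonanticipativity is imposed at deterministic times, this infimum is a Hankel norm, given by a family of Riccati equations. If it is imposed at stopping times, so that only the leader's realized actions can be used, it is given by an obstacle problem for a stochastic Riccati inequality. It is then approached by linear filters with the dimension $n$ of the state. The two levels agree when the noise matrix is a multiple of the identity. In general they differ: for $n\geqslant2$, the supremum of their ratio over all such games lies between $2(n-1)$ and $120n$.

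\section{Introduction}

We begin with notation. Fix a horizon $T>0$ and write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal{F},\mathbb{P})$, with augmented natural filtration $\mathbb{F}=\{\mathcal{F}_t\}$. The square integrable $\mathcal{F}_t$-measurable vectors in $\R^n$ form the space $L^2_t$. For $i=1,2$, let $\U_i$ be the Hilbert space of progressively measurable $\R^{m_i}$-valued processes with $\|u\|^2=\E\int_0^T|u|^2ds<\infty$. We write $(\cdot,\cdot)$ for the inner product of processes and $\la\cdot,\cdot\ra$ for the Euclidean one.

The game has the state equation
\begin{equation}\label{state}
dx(s)=\big[Ax+B_1u_1+B_2u_2\big]ds+Cx\,dW(s),\qquad x(0)=x\in\R^n,
\end{equation}
and the cost functionals
\begin{equation}\label{cost}
J_i(x;u_1,u_2)=\E\bigg\{\int_0^T\big[\la Q_ix,x\ra+\la R_iu_i,u_i\ra\big]ds+\la G_ix(T),x(T)\ra\bigg\},\qquad i=1,2.
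\end{equation}
The leader, Player 2, announces $u_2\in\U_2$. The follower, Player 1, then minimizes $J_1$ over $\U_1$. We denote his optimal cost by $V_1(x;u_2)$.

Open-loop solutions of linear quadratic (LQ) games of this type were obtained by Yong \cite{Yong}. Li and Shi \cite{LS20} introduced closed-loop solvability for (\ref{state})--(\ref{cost}), following Sun, Li and Yong \cite{SLY}; see \cite{LS21,LMW} for later developments. The follower's optimal strategy in \cite{LS20} is a state feedback plus a term obtained from a backward stochastic differential equation (BSDE). That term is adapted to $\mathbb{F}$, but its value at time $t$ depends on the leader's control after $t$. Li and Shi object to such anticipation in a closed-loop strategy \cite[Remark 4.1]{LS20}, and they remove it for both players along the equilibrium. The follower's response to the other controls of the leader remains anticipating. This raises the following question.

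\begin{quote}
\it Suppose that the leader may depart from her plan without notice. How close can a nonanticipating follower stay to his best response, simultaneously for all her controls?
\end{quote}

We measure his loss by the regret $J_1-V_1$, per unit of energy of the deviation. The closest earlier work concerns regret-optimal control of discrete-time systems without multiplicative noise. Sabag, Goel, Lale and Hassibi \cite{SGLH} reduce the infinite-horizon problem to a Nehari problem. The optimal regret is a squared Hankel norm, and a linear controller of order $n$ is optimal among all causal ones. Goel and Hassibi \cite{GH} treat time-varying systems, and Martin et al.\ \cite{MFDLF} treat uncertain parameters by sampling. For It\^o systems, the $H^\infty$ norm is studied in \cite{HP}, and Gramians defined by Riccati inequalities in \cite{BDR}. We know of no earlier solution of the regret problem for It\^o systems.

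With noise, ``nonanticipating'' has two established meanings. Fleming and Souganidis \cite{FS} impose the condition at deterministic times, and Buckdahn and Li \cite{BL} impose it at stopping times. For classical zero-sum games, both lead to the same Isaacs equation. Here they lead to different regret levels $\gamma_D\leqslant\gamma_S$. Under assumptions (H1)--(H2) below, we prove the following.
\begin{itemize}
\item The Hankel formula extends to $\gamma_D$ (Theorem \ref{thmD}). This is a short consequence of known results.
\item The level $\gamma_S$ is characterized by a stochastic Riccati inequality with an obstacle. An explicit $n$-dimensional linear filter achieves any level above $\gamma_S$ (Theorem \ref{thmS}).
\item One always has $\gamma_S\leqslant120n\,\gamma_D$. For $n\geqslant2$, there are games with constant coefficients in which $\gamma_S/\gamma_D$ exceeds any given number below $2(n-1)$ (Theorems \ref{upper} and \ref{lower}).
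\end{itemize}
Thus, for a follower who sees only what the leader actually does, the Hankel formula fails, and in the worst case it fails by a factor of exact order $n$.

Section 2 formulates the problem and recalls the tools that we need. Sections 3 and 4 treat deterministic times and stopping times. Section 5 compares the two levels, and Section 6 concludes.

\section{Preliminaries}

The following assumptions are used throughout.

\medskip
\textbf{(H1)} The functions $A,B_i,C,Q_i,R_i$ are deterministic, measurable and bounded. The weights $Q_i,R_i,G_i$ are symmetric, and $R_1,R_2$ are uniformly positive definite.

\textbf{(H2)} There is a solution $P^1\in C([0,T];\mathbb{S}^n)$ of
\begin{equation}\label{ric1}
\dot P^1+P^1A+A^\top P^1+C^\top P^1C-P^1B_1R_1^{-1}B_1^\top P^1+Q_1=0,\qquad P^1(T)=G_1 .
\end{equation}

Under (H1), assumption (H2) holds for instance when $Q_1,G_1\geqslant0$. Put $\bar\Theta_1=-R_1^{-1}B_1^\top P^1$ and $\hat A=A+B_1\bar\Theta_1$. The next identity is contained in Theorem 3.1 of \cite{LS20} and its proof.

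\begin{mypro}\label{square}
For $u_2\in\U_2$, let $\bar v_1[u_2]=-R_1^{-1}B_1^\top\eta^1$, where
\[
d\eta^1=-\big(\hat A^\top\eta^1+C^\top\zeta^1+P^1B_2u_2\big)ds+\zeta^1dW,\qquad \eta^1(T)=0 .
\]
Then, for every $u_1\in\U_1$, with $x(\cdot)$ solving (\ref{state}),
\[
J_1(x;u_1,u_2)-V_1(x;u_2)=\big\|R_1^{1/2}\big(u_1-\bar\Theta_1x(\cdot)-\bar v_1[u_2]\big)\big\|^2 .
\]
\end{mypro}

We say that two processes \emph{agree up to} a stopping time $\tau\leqslant T$ if they are equal $ds\otimes d\mathbb{P}$-a.e.\ on $\{s\leqslant\tau\}$.

\begin{mydef}
A Borel map $\alpha:\U_2\to\U_1$ is an \emph{S-strategy} if, for every stopping time $\tau\leqslant T$, the responses $\alpha[u_2]$ and $\alpha[u_2']$ agree up to $\tau$ whenever $u_2$ and $u_2'$ do. It is a \emph{D-strategy} if this is required only for deterministic $\tau$.
\end{mydef}

At time $t$, a D-strategy may use the random variables $u_2(s)$, $s\leqslant t$, as functions on all of $\Omega$. It therefore knows what the leader would have done in scenarios that did not occur. A response computed from the observed paths of $W$ and $u_2$ satisfies the stronger condition.

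\medskip
\textbf{Problem (R).} Fix $x$ and an announced plan $u_2^\circ\in\U_2$, for example an equilibrium control. A strategy $\alpha$ \emph{achieves the level} $\gamma$ if
\begin{equation}\label{level}
J_1(x;\alpha[u_2],u_2)-V_1(x;u_2)\leqslant\gamma^2\big\|R_2^{1/2}(u_2-u_2^\circ)\big\|^2,\qquad\forall u_2\in\U_2 .
\end{equation}
Find the infima $\gamma_D$ and $\gamma_S$ of the levels achieved by D-strategies and by S-strategies.

\medskip
By (\ref{level}), such a strategy plays the exact best response if the leader keeps her plan. To simplify the problem, set
\begin{equation}\label{change}
\begin{gathered}
b=B_1R_1^{-1/2},\qquad F=P^1B_2R_2^{-1/2},\\
u=R_2^{1/2}(u_2-u_2^\circ),\qquad v=R_1^{1/2}\big(u_1-\bar\Theta_1x(\cdot)-\bar v_1[u_2^\circ]\big).
\end{gathered}
\end{equation}
Define a bounded operator $\K:\U_2\to\U_1$ by
\begin{equation}\label{K}
\K u=b^\top\eta^u,\qquad d\eta^u=-\big(\hat A^\top\eta^u+C^\top\zeta^u+Fu\big)ds+\zeta^udW,\qquad\eta^u(T)=0 .
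\end{equation}
By Proposition \ref{square}, the regret equals $\|v+\K u\|^2$. The map $(u_1,u_2)\mapsto(v,u)$ is an affine homeomorphism, whose inverse is obtained by solving the closed-loop state equation. By uniqueness for the stopped state equations, two pairs agree up to $\tau$ if and only if their images do. Hence Problem (R) amounts to finding D-strategies or S-strategies $v=\sigma[u]$ with
\begin{equation}\label{reduced}
\|\sigma[u]+\K u\|\leqslant\gamma\|u\|,\qquad\forall u\in\U_2 .
\end{equation}
In particular, the levels do not depend on $x$ or $u_2^\circ$. Taking $\sigma=0$ gives
\[
\gamma_D\leqslant\gamma_S\leqslant\|\K\| .
\]
Note also that (\ref{reduced}) forces $\sigma[0]=0$.

We shall use the dual equation
\begin{equation}\label{dual}
d\phi=(\hat A\phi+bw)dr+C\phi\,dW,\quad r\in[s,T],\qquad\phi(s)=\xi\in L^2_s,\qquad w\in\U_1 .
\end{equation}
Its fundamental matrix $\Phi(r,s)$, $r\geqslant s$, is independent of $\mathcal{F}_s$. The solution with $s=0$ and $\xi=0$ is denoted by $\phi^w$. If $(y,z)$ is a square integrable adapted solution of
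\begin{equation}\label{back}
dy=-(\hat A^\top y+C^\top z+f)dr+z\,dW,
\end{equation}
where $f$ is square integrable and adapted, then It\^o's formula gives
\begin{equation}\label{duality}
\E\la y(t),\phi(t)\ra=\E\la y(s),\xi\ra+\E\int_s^t\big[\la b^\top y,w\ra-\la f,\phi\ra\big]dr .
\end{equation}
Consequently,
\begin{equation}\label{adj}
\K^*w=F^\top\phi^w,\qquad\eta^u(t)=\E\bigg[\int_t^T\Phi(r,t)^\top Fu\,dr\,\bigg|\,\mathcal{F}_t\bigg].
\end{equation}
Put $\mathcal{L}N=\hat A^\top N+N\hat A+C^\top NC$. The matrix $M(t)=\E\int_t^T\Phi(r,t)^\top FF^\top\Phi(r,t)dr\geqslant0$ solves the Lyapunov equation
\begin{equation}\label{M}
\dot M+\mathcal{L}M+FF^\top=0,\qquad M(T)=0 .
\end{equation}

Finally, we recall two known results. The first is Arveson's distance formula \cite{Arv}.

\begin{mypro}\label{arveson}
Let $\{\pi_t\}$ be a complete nest of orthogonal projections on a Hilbert space, and let $\mathcal{Y}$ be a bounded operator. The distance from $\mathcal{Y}$ to the bounded operators that leave the range of every $\pi_t$ invariant equals $\sup_t\|(I-\pi_t)\mathcal{Y}\pi_t\|$.
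\end{mypro}

The second is a special case of the equivalence in \cite{SLY} between uniform convexity and strongly regular solvability of the Riccati equation.

\begin{mypro}\label{convex}
Let $\gamma>0$, $t\in(0,T]$ and $G\in\mathbb{S}^n$. There is a $\delta>0$ with $\E\la G\phi^w(t),\phi^w(t)\ra\leqslant(\gamma^2-\delta)\E\int_0^t|w|^2dr$ for all $w\in\U_1$ if and only if
\begin{equation}\label{ric}
\dot N+\mathcal{L}N+\gamma^{-2}Nbb^\top N=0
\end{equation}
has a solution on $[0,t]$ with $N(t)=G$.
\end{mypro}

\section{Regret problem of the follower: deterministic times}

From now on, $\pi_t$ is multiplication by $\one_{[t,T]}$, and $H_t=(I-\pi_t)\K\pi_t$ is the Hankel operator at time $t$. If $w$ vanishes after $t$, then (\ref{adj}) gives
\begin{equation}\label{hankel}
\|H_t^*w\|^2=\E\int_t^T|F^\top\phi^w|^2dr=\E\la M(t)\phi^w(t),\phi^w(t)\ra .
\end{equation}

\begin{mythm}\label{thmD}
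Let (H1)--(H2) hold. Then $\gamma_D=\sup_t\|H_t\|$. This is also the infimum of all $\gamma>0$ such that, for every $t\in(0,T]$, equation (\ref{ric}) has a solution on $[0,t]$ with $N(t)=M(t)$.
\end{mythm}

\begin{proof}
Let a D-strategy $\sigma$ satisfy (\ref{reduced}), and let $u=\pi_tu$. Then $\sigma[u]$ agrees with $\sigma[0]=0$ up to $t$. Hence $\|H_tu\|\leqslant\|\sigma[u]+\K u\|\leqslant\gamma\|u\|$, and so $\gamma_D\geqslant\sup_t\|H_t\|$.

For the converse, apply Proposition \ref{arveson} on $\U_2\oplus\U_1$ to the operator $(u,v)\mapsto(0,-\K u)$. The block from $\U_2$ to $\U_1$ of an approximating operator maps processes that vanish before $t$ to processes that vanish before $t$. Being bounded and linear, it is a D-strategy. This gives $\gamma_D\leqslant\sup_t\|H_t\|$.

By (\ref{hankel}) and Proposition \ref{convex}, the Riccati equation ending at $t$ is solvable exactly when $\|H_t\|<\gamma$. This proves the last statement.
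\end{proof}

\section{Regret problem of the follower: stopping times}

Stopping times are not totally ordered, so Proposition \ref{arveson} no longer applies. Theorem \ref{thmD} uses a separate Riccati solution for each $t$. We shall see that an S-strategy requires one supersolution, possibly random, that dominates $M$ at all times.

\begin{mydef}\label{super}
Let $\gamma>0$. A \emph{$\gamma$-supersolution} is a bounded, progressively measurable, $\mathbb{S}^n$-valued process $N$, continuous in probability, such that
\begin{equation}\label{diss}
\E\la N(t)\phi(t),\phi(t)\ra\leqslant\E\la N(s)\xi,\xi\ra+\gamma^2\,\E\int_s^t|w|^2dr
\end{equation}
for all $s\leqslant t$, $\xi\in L^2_s$ and $w\in\U_1$, where $\phi$ solves (\ref{dual}).
\end{mydef}

\begin{Remark}\label{ito}
Condition (\ref{diss}) is the integrated form of a stochastic Riccati inequality. Indeed, for a bounded It\^o process $dN=N_0dt+Z\,dW$, it follows from
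\[
N_0+\mathcal{L}N+C^\top Z+ZC+\gamma^{-2}Nbb^\top N\leqslant0,
\]
by It\^o's formula, localization, and the bound $2\la b^\top N\phi,w\ra\leqslant\gamma^{-2}|b^\top N\phi|^2+\gamma^2|w|^2$. For constant deterministic $N$ and $\gamma=1$, this is the inequality for the inverse of the type II Gramian in \cite{BDR}.
\end{Remark}

Inequalities between matrix processes are understood to hold a.s.\ for each $t$.

\begin{mythm}\label{thmS}
Let (H1)--(H2) hold. Then
\begin{equation}\label{formula}
\gamma_S=\inf\big\{\gamma>0:\ \text{there is a $\gamma$-supersolution }N\geqslant M\big\}.
\end{equation}
For every $\gamma>\gamma_S$, there are $\delta>0$ and a $\gamma$-supersolution $N\geqslant M+\delta I$. For any such $N$, the level $\gamma$ is achieved by the S-strategy
\begin{equation}\label{filter}
\left\{\begin{aligned}
u_1&=\bar\Theta_1x(\cdot)+\bar v_1[u_2^\circ]-R_1^{-1}B_1^\top M\psi,\\
d\psi&=\big[\hat A\psi+(N-M)^{-1}F(u-F^\top\psi)\big]dt+C\psi\,dW,\qquad\psi(0)=0,
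\end{aligned}\right.
\end{equation}
where $u=R_2^{1/2}(u_2-u_2^\circ)$.
\end{mythm}

Thus the follower replaces the backward process $\eta^u$ by the forward estimate $M\psi$. We first prove three lemmas. The first one verifies the filter.

\begin{mylem}\label{verify}
If $N\geqslant M+\delta I$ is a $\gamma$-supersolution and $\delta>0$, then (\ref{filter}) is an S-strategy that achieves the level $\gamma$.
\end{mylem}

\begin{proof}
In the variables (\ref{change}), the strategy is $\sigma[u]=-b^\top M\psi$. The equation for $\psi$ is a linear forward equation with bounded adapted coefficients. Hence $\sigma$ is a bounded linear S-strategy. Put
\[
\tilde u=u-F^\top\psi,\qquad a=(N-M)^{-1}F\tilde u,\qquad y=\eta^u-M\psi,\qquad z=\zeta^u-MC\psi .
\]
Then $\sigma[u]+\K u=b^\top y$ and $y(T)=0$. By (\ref{K}) and (\ref{M}), the pair $(y,z)$ solves (\ref{back}) with
\[
f=F\tilde u+Ma=Na .
\]
The process $2\la\psi,\eta^u\ra-\la M\psi,\psi\ra$ vanishes at times $0$ and $T$. Its drift is
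\[
2\la a,\eta^u\ra-2\la F^\top\psi,u\ra+|F^\top\psi|^2-2\la M\psi,a\ra=2\la a,y\ra+|\tilde u|^2-|u|^2 .
\]
Therefore
\begin{equation}\label{energy}
2(a,y)=\|u\|^2-\|\tilde u\|^2\leqslant\|u\|^2 .
\end{equation}

Let $\Lambda=N^{-1}$, which is bounded and continuous in probability. Take a partition of $[0,T]$. On each of its intervals $[s,t]$, solve (\ref{dual}) with $\xi=\Lambda(s)y(s)$ and $w=\gamma^{-2}b^\top y$. At time $t$, use the inequality $\la\Lambda y,y\ra\geqslant2\la y,\phi\ra-\la N\phi,\phi\ra$. Together with (\ref{duality}) and (\ref{diss}), it gives
\[
\E\la\Lambda(t)y(t),y(t)\ra\geqslant\E\la\Lambda(s)y(s),y(s)\ra+\E\int_s^t\big[\gamma^{-2}|b^\top y|^2-2\la f,\phi\ra\big]dr .
\]
Sum over the partition. Since $y(T)=0$ and $\Lambda(0)\geqslant0$, we obtain $\gamma^{-2}\|b^\top y\|^2\leqslant2(f,\phi)$, where $\phi$ now denotes the piecewise defined process.

On $[s,t]$ we have $\E|\phi(r)-\xi|^2\leqslant K(t-s)$, with $K$ independent of the partition. Moreover, $r\mapsto\Lambda(r)y(r)$ is continuous in mean square. So $\|\phi-\Lambda y\|\to0$ as the mesh tends to zero. By (\ref{energy}),
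\[
\gamma^{-2}\|b^\top y\|^2\leqslant2(Na,\Lambda y)=2(a,y)\leqslant\|u\|^2 .\qedhere
\]
\end{proof}

The second lemma removes nonlinear strategies. It combines Gaussian inputs with a minimax argument, a device known from minimax team theory \cite{GBR}. For $t\in[0,T]$ and $\Gamma\in\mathcal{F}_t$, let $q_{t,\Gamma}$ be multiplication by the indicator of $[t,T]\times\Gamma$.

\begin{mylem}\label{linear}
If an S-strategy $\sigma$ satisfies (\ref{reduced}), then there is a bounded linear $\X:\U_2\to\U_1$ with $\|\X+\K\|\leqslant\gamma$ and
\begin{equation}\label{local}
(I-q_{t,\Gamma})\X q_{t,\Gamma}=0,\qquad\forall t\in[0,T],\ \Gamma\in\mathcal{F}_t .
\end{equation}
\end{mylem}

\begin{proof}
\emph{Step 1: finite trees.} Fix $j\geqslant1$ and put $t_i=iT2^{-j}$. Let $\mathcal{G}^j_{t_i}$ be the finite $\sigma$-field generated by the events $\{W(t_l)\leqslant k2^{-j}\}$, where $l\leqslant i$ and $k$ is an integer with $|k|\leqslant4^j$. Let $E_j\subset\U_2$ consist of the processes that equal a $\mathcal{G}^j_{t_i}$-measurable vector on each $[t_i,t_{i+1})$. These spaces are finite-dimensional and increasing, and their union is dense.

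A \emph{cell} is a set $c=[t_i,t_{i+1})\times\Gamma$, where $\Gamma$ is an atom of $\mathcal{G}^j_{t_i}$. For $u\in E_j$, let $\rho_cu$ be the restriction of $u$ to $[0,t_{i+1})\times\Gamma$. Suppose that $u,u'\in E_j$ and $\rho_cu=\rho_cu'$. The first grid time $\tau$ at which they differ, with $\tau=T$ if there is none, is a stopping time. They agree up to $\tau$, and $\tau\geqslant t_{i+1}$ on $\Gamma$. Hence $\one_c\sigma[u]=\one_c\sigma[u']$. Composing $\sigma$ with a linear right inverse of $\rho_c$, we see that $\one_c\sigma[u]$ is a Borel function of $\rho_cu$.

Let $\mathscr{X}_j$ be the vector space of linear maps $X:E_j\to\U_1$ such that, for every cell $c$, $\rho_cu=0$ implies $\one_cXu=0$.

\emph{Step 2: Gaussian inputs.} Let $\Sigma\geqslant0$ be an operator on $E_j$ with trace one. On an auxiliary probability space with expectation $\tilde\E$, take a centered Gaussian vector $g\in E_j$ with covariance $\Sigma$. There are linear maps $\Pi_c$ with $\tilde\E[g\,|\,\rho_cg]=\Pi_c\rho_cg$. Define
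\[
X_\Sigma u=-\sum_c\one_c\,\K\,\Pi_c\rho_cu .
\]
Then $X_\Sigma\in\mathscr{X}_j$. Conditional expectation minimizes the mean square error among functions of $\rho_cg$, so Step 1 gives
\begin{equation}\label{gauss}
\tilde\E\|(X_\Sigma+\K)g\|^2\leqslant\sum_c\tilde\E\|\one_c(\sigma[g]+\K g)\|^2\leqslant\gamma^2\,\tilde\E\|g\|^2=\gamma^2 .
\end{equation}

\emph{Step 3: separation.} Let $\mathscr{C}$ be the set of symmetric operators $S$ on $E_j$ for which some $X\in\mathscr{X}_j$ satisfies $\|(X+\K)u\|^2\leqslant(Su,u)$ for all $u\in E_j$. This set is convex and nonempty. Suppose that it misses the open convex set $\{S<(\gamma^2+1/j)I\}$. A separating functional $S\mapsto\operatorname{tr}(\Sigma S)$ is bounded above on the latter set, so $\Sigma\geqslant0$. After normalizing $\operatorname{tr}\Sigma=1$, we get $\operatorname{tr}(\Sigma S)\geqslant\gamma^2+1/j$ on $\mathscr{C}$. This contradicts (\ref{gauss}). Hence some $X_j\in\mathscr{X}_j$ satisfies
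\[
\|(X_j+\K)u\|^2\leqslant(\gamma^2+1/j)\|u\|^2,\qquad\forall u\in E_j .
\]

\emph{Step 4: the limit.} Extend $X_j$ by zero on $E_j^\perp$. These operators are uniformly bounded and the spaces are separable. So a subsequence converges in the weak operator topology to some $\X$, and $\|\X+\K\|\leqslant\gamma$.

Let $t$ be a grid time of level $j_0$, let $\Gamma\in\mathcal{G}^{j_0}_t$, and put $q=q_{t,\Gamma}$. If $j\geqslant j_0$ and $u\in E_j$, then $qu\in E_j$. Each cell $c$ of level $j$ either lies in $[t,T]\times\Gamma$ or satisfies $\rho_cqu=0$. Hence $(I-q)X_jqu=0$, and in the limit $(I-q)\X q=0$. An arbitrary $q_{t,\Gamma}$ is a strong limit of such projections: first approximate $t$ from above by grid times, and then approximate $\Gamma$ in probability. This proves (\ref{local}).
\end{proof}

The third lemma extracts an $n\times n$ matrix process from the operator $\X$. The construction is a variant of the available storage of Willems \cite{Wil}.

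\begin{mylem}\label{storage}
If a bounded linear $\X$ satisfies (\ref{local}) and $\|\X+\K\|<\gamma$, then there is a $\gamma$-supersolution $N\geqslant M$.
\end{mylem}

\begin{proof}
Put
\[
\mathcal{R}=\X+\K,\qquad\mathcal{R}_t=\pi_t\mathcal{R}\pi_t,\qquad\mathcal{S}_t=(I-\gamma^{-2}\mathcal{R}_t^*\mathcal{R}_t)^{-1}.
\]
Then $I\leqslant\mathcal{S}_t\leqslant KI$, with $K$ independent of $t$. The Neumann series shows that $\mathcal{S}_t$ is strongly continuous in $t$. Define $O_t:L^2_t\to\U_2$ by $O_t\xi=\one_{[t,T]}F^\top\Phi(\cdot,t)\xi$. By (\ref{adj}), $O_t^*u=\eta^u(t)$ and $O_t^*O_t=M(t)$.

For $\Gamma\in\mathcal{F}_t$, the projection $q_{t,\Gamma}$ commutes with $\pi_t\X\pi_t$, by (\ref{local}) applied to $\Gamma$ and to its complement. It commutes with $\pi_t\K\pi_t$ by (\ref{adj}). It therefore commutes with $\mathcal{S}_t$. Since $O_t\one_\Gamma=q_{t,\Gamma}O_t$, the self-adjoint operator $O_t^*\mathcal{S}_tO_t$ on $L^2_t$ commutes with every $\one_\Gamma$. Testing on simple random vectors shows that it is multiplication by an $\mathcal{F}_t$-measurable symmetric matrix $N(t)$, and that
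\[
M(t)\leqslant N(t)\leqslant KM(t).
\]
For $\xi\in\R^n$, we have $N(t)\xi=\eta^{u_t}(t)$, where $u_t=\mathcal{S}_tO_t\xi\in\U_2$ is continuous in $t$. Thus $N$ is adapted and continuous in mean square. We choose a bounded progressively measurable modification.

It remains to prove (\ref{diss}). Maximizing a concave quadratic functional gives, for $\xi\in L^2_s$,
\begin{equation}\label{var}
\E\la N(s)\xi,\xi\ra=\sup_{u=\pi_su}\Big\{2\E\la\xi,\eta^u(s)\ra-\|u\|^2+\gamma^{-2}\|\pi_s\mathcal{R}u\|^2\Big\}.
\end{equation}
Let $t\geqslant s$ and restrict the supremum to $u=\pi_tu$. On $[s,t]$, both $u$ and $\X u$ vanish, so $\mathcal{R}u=b^\top\eta^u$ there. On this interval, use
\[
\gamma^{-2}|b^\top\eta^u|^2\geqslant2\la b^\top\eta^u,w\ra-\gamma^2|w|^2
\]
and (\ref{duality}) with $f=0$. We obtain
\[
\E\la N(s)\xi,\xi\ra+\gamma^2\E\int_s^t|w|^2dr\geqslant2\E\la\phi(t),\eta^u(t)\ra-\|u\|^2+\gamma^{-2}\|\pi_t\mathcal{R}u\|^2 .
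\]
By (\ref{var}) at time $t$, the supremum of the right side is $\E\la N(t)\phi(t),\phi(t)\ra$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
If $\gamma>\gamma_S$, some S-strategy achieves a level below $\gamma$. Lemmas \ref{linear} and \ref{storage} then give a $\gamma$-supersolution $N\geqslant M$.

Conversely, let $N\geqslant M$ be a $\gamma$-supersolution and let $\gamma'>\gamma$. By Remark \ref{ito}, $e^{\kappa(T-t)}I$ is a $\gamma_*$-supersolution for a large $\kappa$ and some $\gamma_*>0$. Adding the inequalities (\ref{diss}), we see that $N+\delta e^{\kappa(T-t)}I$ is a $\gamma'$-supersolution whenever $\delta>0$ and $\gamma^2+\delta\gamma_*^2\leqslant\gamma'^2$. It dominates $M+\delta I$, so Lemma \ref{verify} gives $\gamma_S\leqslant\gamma'$. These two facts and Lemma \ref{verify} prove all the assertions.
\end{proof}

For scalar noise, the obstacle problem has an explicit solution.

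\begin{mycor}\label{scalar}
Let (H1)--(H2) hold and let $C(t)=c(t)I$ with $c$ scalar, as is always the case for $n=1$. Then
\[
\gamma_S^2=\gamma_D^2=\max_t\lambda_{\max}\big(L(t)M(t)\big),\quad\text{where}\quad\dot L=\hat AL+L\hat A^\top+c^2L+bb^\top,\quad L(0)=0 .
\]
\end{mycor}

\begin{proof}
Replacing $(\hat A,C)$ by $(\hat A+\frac12c^2I,0)$ changes neither $\mathcal{L}$ nor $M$. By (\ref{hankel}) and Proposition \ref{convex}, it does not change $\|H_t\|$. After the replacement, (\ref{dual}) is an ordinary differential equation with controllability Gramian $L(t)$. Hence $\|H_t\|^2=\lambda_{\max}(L(t)M(t))$.

Now let $\gamma>\gamma_D$, and let $L_\varepsilon$ solve the equation for $L$ with $L_\varepsilon(0)=\varepsilon I$. Then $N=\gamma^2L_\varepsilon^{-1}$ solves (\ref{ric}) on $[0,T]$, and $N\geqslant M$ for small $\varepsilon>0$. Remark \ref{ito} and Theorem \ref{thmS} give $\gamma_S\leqslant\gamma$.
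\end{proof}

For $C=0$, this formula and the filter (\ref{filter}) are continuous-time counterparts of the Nehari solution in \cite{SGLH}.

\section{Comparison of the two regret levels}

For a stable time-invariant deterministic system, the $H^\infty$ norm is at most twice the sum of the Hankel singular values \cite{Enns,Glo}. It is therefore at most $2n$ times the Hankel norm. Our operators $H_t$ generally have infinite rank, so that argument is not available. A bound linear in $n$ holds nevertheless. Its proof shows that at each instant there are at most $n$ critical time scales, and that the contributions of the other scales decay geometrically.

\begin{mythm}\label{upper}
Let (H1)--(H2) hold. Then $\gamma_D\leqslant\gamma_S\leqslant\|\K\|\leqslant120\,n\,\gamma_D$.
\end{mythm}

\begin{proof}
Only the last inequality needs a proof. Fix $u\in\U_2$ and $w\in\U_1$ of norm one, and fix $\varepsilon>0$.

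\emph{Step 1: decomposition by scales.} On $[0,T]$, consider the measure
\[
\nu(dr)=\big(\E|u(r)|^2+\E|w(r)|^2+\varepsilon\big)dr,
\]
of total mass $\ell_0=2+\varepsilon T$. Bisect $[0,T]$ repeatedly into intervals of equal $\nu$-measure. The \emph{size} of such an interval $\Delta$ is $\ell=\nu(\Delta)\in\{2^{-j}\ell_0:j\geqslant0\}$. Both $\|u\one_\Delta\|^2$ and $\|w\one_\Delta\|^2$ are at most $\ell$.

Let $J_\Delta$ be the union of the intervals of the same size that lie to the right of $\Delta$, are not adjacent to $\Delta$, and have their parent adjacent to the parent of $\Delta$. Up to a null set, the rectangles $\Delta\times J_\Delta$ partition $\{(s,r):s<r\}$. To see this, consider the first generation in which $s$ and $r$ lie in distinct nonadjacent intervals. If $J_\Delta\neq\emptyset$, let $\Delta'$ be the interval of the same size immediately after $\Delta$. Then $J_\Delta$ consists of the one or two intervals that follow $\Delta'$.

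Write $\phi_\Delta=\phi^{w\one_\Delta}$. Since $\phi^w(r)=\int_0^r\Phi(r,s)bw\,ds$, the pairing $(u,\K^*w)$ is an absolutely convergent integral over $\{s<r\}\times\Omega$. Hence
\begin{equation}\label{whitney}
(u,\K^*w)=\sum_\Delta c_\Delta,\qquad c_\Delta=\big(u\one_{J_\Delta},F^\top\phi_\Delta\big).
\end{equation}

\emph{Step 2: truncated Gramians.} Put $\theta=16/9$ and $D_\ell(t)=\{r\in[t,T]:\nu([t,r])\leqslant3\ell\}$. Define
\[
M_\ell(t)=\E\int_{D_\ell(t)}\Phi(r,t)^\top FF^\top\Phi(r,t)dr,\qquad\tilde M_\ell(t)=\sum_{i\geqslant0}\theta^iM_{2^{-i}\ell}(t).
\]
The series converges, because $D_\ell(t)$ has length at most $3\ell/\varepsilon$ and $\theta<2$. We have
\begin{equation}\label{order}
0\leqslant M_\ell\leqslant M,\qquad M_\ell\leqslant\tilde M_\ell,\qquad\tilde M_{2\ell}\geqslant\theta\tilde M_\ell .
\end{equation}
Let $\delta_\ell(t)\geqslant0$ be the least number with $M_\ell(t)\leqslant\delta_\ell(t)^2\big(M(t)+\tilde M_\ell(t)\big)$. We claim that
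\begin{equation}\label{count}
\sum_\ell\delta_\ell(t)\leqslant8n,\qquad\forall t\in[0,T].
\end{equation}

Fix $t$. All the matrices involved vanish on $\ker M(t)$. After restricting to the range of $M(t)$ and applying a congruence, we may assume that $M(t)=I$, in dimension at most $n$. Let $\lambda_i(\ell)$ be the ordered eigenvalues of $\tilde M_\ell$, with orthonormal eigenvectors $y_i$. By (\ref{order}), $|M_\ell^{1/2}y_i|^2\leqslant\min\{1,\lambda_i(\ell)\}$. Hence
\[
\delta_\ell=\big\|M_\ell^{1/2}(I+\tilde M_\ell)^{-1/2}\big\|\leqslant\sum_i\frac{|M_\ell^{1/2}y_i|}{\sqrt{1+\lambda_i(\ell)}}\leqslant\sum_i\min\big\{\lambda_i(\ell)^{1/2},\lambda_i(\ell)^{-1/2}\big\},
\]
where a zero eigenvalue contributes zero. The min--max principle and (\ref{order}) give $\lambda_i(2\ell)\geqslant\theta\lambda_i(\ell)$. For each $i$, the sum over $\ell$ is therefore at most $2/(1-\theta^{-1/2})=8$. This proves (\ref{count}).

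\emph{Step 3: one rectangle.} Let $\Delta$ have size $\ell$ and right endpoint $t_\Delta$, with $J_\Delta\neq\emptyset$. By (\ref{hankel}) and Theorem \ref{thmD},
\begin{equation}\label{tail}
\int_{t_\Delta}^T\E|F^\top\phi_\Delta|^2dr\leqslant\gamma_D^2\,\ell .
\end{equation}
For $r\geqslant t\geqslant t_\Delta$, we have $\phi_\Delta(r)=\Phi(r,t)\phi_\Delta(t)$. By independence, for each size $\ell'$,
\begin{equation}\label{window}
\E\la M_{\ell'}(t)\phi_\Delta(t),\phi_\Delta(t)\ra=\int_{D_{\ell'}(t)}\E|F^\top\phi_\Delta|^2dr .
\end{equation}
The same identity holds for $M(t)$ and the interval $[t,T]$. For a fixed $r$, the set of $t$ with $r\in D_{\ell'}(t)$ has $\nu$-measure at most $3\ell'$. Put
\[
m(t)=\E\la(M(t)+\tilde M_\ell(t))\phi_\Delta(t),\phi_\Delta(t)\ra .
\]
Then Fubini's theorem and (\ref{tail}) give
\begin{equation}\label{average}
\int_{\Delta'}m\,d\nu\leqslant\gamma_D^2\ell^2\Big(1+3\sum_{i\geqslant0}(\theta/2)^i\Big)=28\,\gamma_D^2\ell^2 .
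\end{equation}

For every $t\in\Delta'$, we have $J_\Delta\subset D_\ell(t)$. The Cauchy--Schwarz inequality and (\ref{window}) yield
\[
|c_\Delta|^2\leqslant2\ell\,\delta_\ell(t)^2m(t).
\]
Take cube roots, average over $\Delta'$ with respect to $\nu$, and apply H\"older's inequality with exponents $3/2$ and $3$. With (\ref{average}), this gives
\[
|c_\Delta|\leqslant\sqrt{2\ell}\,\Big(\frac1\ell\int_{\Delta'}\delta_\ell\,d\nu\Big)\Big(\frac1\ell\int_{\Delta'}m\,d\nu\Big)^{1/2}\leqslant\sqrt{56}\,\gamma_D\int_{\Delta'}\delta_\ell\,d\nu .
\]

\emph{Step 4: summation.} The intervals $\Delta'$ of a given size do not overlap. By (\ref{whitney}) and (\ref{count}),
\[
|(u,\K^*w)|\leqslant8\sqrt{56}\,n\,\gamma_D\,(2+\varepsilon T).
\]
Let $\varepsilon\to0$ and note that $16\sqrt{56}<120$.
\end{proof}

The growth in $n$ cannot be improved, even for the ratio $\gamma_S/\gamma_D$.

\begin{mythm}\label{lower}
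Let $n\geqslant2$ and $\varepsilon\in(0,1)$. There is a game satisfying (H1)--(H2), with constant coefficients, $m_1=m_2=1$, $Q_1,G_1>0$ and $\operatorname{rank}C=1$, for which
\[
\gamma_S\geqslant\big(2(n-1)-\varepsilon\big)\gamma_D>0 .
\]
\end{mythm}

\begin{proof}
We first construct $T$ and $(\hat A,C,b,F)$, and then realize them by a game.

\emph{Step 1: a deterministic system.} We start from the standard example showing that the bound of \cite{Enns,Glo} is sharp. Let $k=n-1$ and $a_1,\dots,a_k>0$. Put $A_0=-\operatorname{diag}(a_1,\dots,a_k)$ and $b_0=(\sqrt{a_1},\dots,\sqrt{a_k})^\top$, and consider
\[
\dot p=A_0p+b_0w,\qquad p(0)=0,\qquad g=b_0^\top p .
\]
Both infinite-horizon Gramians equal the matrix $\big(\sqrt{a_ia_j}/(a_i+a_j)\big)_{i,j}$. Its norm $\lambda$ tends to $1/2$ as all the ratios $a_{i+1}/a_i$ tend to infinity. If $w$ vanishes after $t$, then pathwise
\begin{equation}\label{dethankel}
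\int_t^Tg^2dr\leqslant\lambda|p(t)|^2\leqslant\lambda^2\int_0^tw^2dr .
\end{equation}
For the constant input $w_0=T^{-1/2}$, of norm one, the output is $g(t)=T^{-1/2}\sum_i(1-e^{-a_it})$. Its norm $\beta$ tends to $k$ as $T\to\infty$. Fix the $a_i$ and $T$ so that
\[
\beta/\lambda>2k-\varepsilon .
\]
Below, $K$ denotes constants that depend only on these choices.

\emph{Step 2: a noisy output coordinate.} Let $\mu\geqslant1$ and $\kappa=\mu^3$. Add the scalar equation
\begin{equation}\label{z}
dz=(-2\kappa^2z+\kappa g)dt+\sqrt{4\kappa^2-\mu}\;z\,dW,\qquad z(0)=0 .
\end{equation}
Then $\phi^w=(p,z)$ and $\K^*w=\sqrt\mu\,z$ for the data
\[
\hat A=\begin{pmatrix}A_0&0\\ \kappa b_0^\top&-2\kappa^2\end{pmatrix},\quad C=\begin{pmatrix}0&0\\0&\sqrt{4\kappa^2-\mu}\end{pmatrix},\quad b=\begin{pmatrix}b_0\\0\end{pmatrix},\quad F=\begin{pmatrix}0\\ \sqrt\mu\end{pmatrix}.
\]
Let $w\in\U_1$ with $\|w\|\leqslant1$. Then $\sup_t\E g(t)^2\leqslant K$ and $\|\dot g\|\leqslant K$. By It\^o's formula, $U=\E[z^2+\kappa^{-1}gz]$ satisfies $U(0)=0$ and
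\begin{equation}\label{U}
\dot U=-\mu\E z^2+\E g^2+\kappa^{-1}\E[\dot gz]=-\mu U+\E g^2+\kappa^{-1}\E[(\mu g+\dot g)z].
\end{equation}
The first expression gives $\dot U\leqslant\E g^2+\E\dot g^2$, and so $\E z^2\leqslant2U+\E g^2\leqslant K$. The second then gives $|U|\leqslant K/\mu$. Integrating the first expression over $[t,T]$, we obtain
\begin{equation}\label{transfer}
\bigg|\,\E\int_t^T|\K^*w|^2dr-\E\int_t^Tg^2dr\bigg|\leqslant\frac K\mu,\qquad\forall t\in[0,T].
\end{equation}
By (\ref{hankel}), (\ref{dethankel}) and Theorem \ref{thmD}, it follows that
\begin{equation}\label{three}
\gamma_D^2\leqslant\lambda^2+K/\mu,\qquad\|\K\|\leqslant K,\qquad\big|\,\|\K^*w_0\|^2-\beta^2\big|\leqslant K/\mu .
\end{equation}

\emph{Step 3: a rare deviation.} Take $w=w_0$. Then $g$ is deterministic and $0\leqslant g\leqslant K$. By (\ref{z}), $z\geqslant0$ and $\E z(t)\leqslant K/\kappa$. Let
\[
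\tau=\inf\{t:z(t)\geqslant\mu\}\wedge T .
\]
It\^o's formula gives $\E z(\tau)^2\leqslant2\kappa\int_0^Tg\,\E z\,dt\leqslant K$. Therefore
\[
\mathbb{P}(\tau<T)\leqslant\frac K{\mu^2},\qquad\text{and also}\qquad\E\int_0^\tau\mu z^2dt\leqslant\mu^2\int_0^T\E z\,dt\leqslant\frac K\mu .
\]
Let the leader deviate by $u=\one_{(\tau,T]}\K^*w_0$. The last estimate and (\ref{three}) show that $\|u\|\to\beta$ as $\mu\to\infty$. Moreover, $(\K u,w_0)=(u,\K^*w_0)=\|u\|^2$.

If an S-strategy $\sigma$ achieves the level $\gamma$, then $\sigma[u]$ agrees with $\sigma[0]=0$ up to $\tau$. Hence
\[
\gamma\|u\|\geqslant\|\one_{[0,\tau]}\K u\|\geqslant(\K u,\one_{[0,\tau]}w_0)\geqslant\|u\|^2-\|\K\|\,\|u\|\,\mathbb{P}(\tau<T)^{1/2}.
\]
Thus $\liminf_{\mu\to\infty}\gamma_S\geqslant\beta$, while $\limsup_{\mu\to\infty}\gamma_D\leqslant\lambda$. Fix $\mu$ so large that $\gamma_S>0$ and $\gamma_S\geqslant(2k-\varepsilon)\gamma_D$.

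\emph{Step 4: realization by a game.} For $w=0$, the equations for $\E[p_ip_j]$, $\E[p_iz]$ and $\E z^2$ form a triangular linear system. Its diagonal entries are $-a_i-a_j$, $-a_i-2\kappa^2$ and $-\mu$. So $P=\E\int_0^\infty\Phi(r,0)^\top\Phi(r,0)dr$ is finite and positive definite, and $\mathcal{L}P=-I$. For a small $\delta>0$, set
\[
\begin{gathered}
A=\hat A+\delta^2bb^\top P,\qquad B_1=\delta b,\qquad B_2=P^{-1}F,\qquad R_1=R_2=1,\\
Q_1=I-\delta^2Pbb^\top P>0,\qquad G_1=P,\qquad Q_2=G_2=I .
\end{gathered}
\]
Then $P^1\equiv P$ solves (\ref{ric1}), and the reduced data of this game are $(\hat A,C,\delta b,F)$. Replacing $b$ by $\delta b$ multiplies $\K$, $\gamma_D$ and $\gamma_S$ by $\delta$, so the inequalities of Step 3 persist. Finally, $\gamma_D>0$ by Theorem \ref{upper}.
\end{proof}

\begin{Remark}
In this example, the leader deviates only on an event of small probability, and then by a large amount. A follower who knew her control would take precautions in almost all scenarios. A D-strategy can detect the deviation, because it sees the scenarios in which it has already begun. An S-strategy almost never observes anything unusual.
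\end{Remark}

\section{Concluding remarks}

Under (H1)--(H2), we have characterized the least regret of a follower who cannot anticipate the leader, for both standard notions of a nonanticipating strategy. Multiplicative noise separates the two notions. For $n\geqslant2$, the supremum of $\gamma_S/\gamma_D$ over the games with $\gamma_D>0$ lies between $2(n-1)$ and $120n$. Theorem \ref{upper} also shows that either level vanishes only when $\bar v_1[u_2]$ does not depend on $u_2$.

We have not determined the best constant in Theorem \ref{upper}. We also do not know whether deterministic supersolutions suffice in (\ref{formula}), as they do for scalar noise. If they did, $\gamma_S$ would be given by a differential linear matrix inequality. Controls in the diffusion and random coefficients are not covered here.

\end{document}
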